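# Random Gabor Multipliers and Efficient Recovery of Locally Sparse Signals at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how few measurements a random Gabor multiplier needs for efficient sparse recovery. We consider large $M\times N$ multipliers with $M$ proportional to $N$, Gaussian windows, matching rectangular lattices, and a Gaussian symbol. With high probability, a polynomial-time algorithm recovers every signal that satisfies three conditions: its support has density at most $\rho$ on runs of order $\sqrt N$ samples, where $\rho$ is any constant bounded below $M/N$; its dynamic range is at most $\exp(\log^4N)$; and it is padded with $o(N)$ zeros. Noise of quasi-polynomially small norm is tolerated. For zero-padded signals with $S$ Gaussian entries at random positions, $M\ge(1+\varepsilon)S$ measurements therefore suffice. This is half the number in the known $\ell_0$ guarantee, and no matrix can improve on the rate.**

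## I. Introduction

In compressive sensing (CS), the number $M$ of measurements needed for an $S$-sparse vector depends on the reconstruction method [1]. Exhaustive search identifies a typical vector from slightly more than $S$ measurements [2], whereas $\ell_1$-minimization needs considerably more. Its threshold is known for Gaussian matrices in the complex case [3], and for structured matrices with a sufficiently flat row-space projection [4]. For random filters [5], uniform $\ell_1$ guarantees hold with logarithmic oversampling [6].

Spatial coupling closes this gap by using band matrices together with a small, easily decoded seed [7]–[9]. Optimality has been proved for matrices with independent entries [9] and for orthogonally invariant blocks [10], assuming a known signal distribution. Polarized Hadamard matrices also reach the limit in the noiseless case [11]. For spatially coupled Gabor and Fourier measurements, the evidence in [12], [13] is numerical.

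Tauböck, Rajbamshi, Balazs, and Abreu [14] proposed Gabor multipliers, which are time-varying filters, as CS matrices. They stated that generic multipliers with sufficiently long symbols are full spark, so that $\ell_0$-minimization succeeds for $M\ge2S$. They also simulated $\ell_1$-minimization with Gaussian windows. The first result provides neither an efficient algorithm nor a stability bound.

We show that multipliers of the simulated type are already spatially coupled, and that they reach the optimal rate with a sequence of least-squares problems. To our knowledge, this is the first such proof for Gabor multipliers. Our guarantee needs no signal distribution and holds simultaneously for a whole class of signals. In exchange, it requires a much lower noise level than [9].

### A. Notation

Deterministic vectors and matrices are set in roman type and random ones in boldface. Indices start at $0$. We write $\mathrm x_{\mathcal U}$ for a subvector, $\mathrm E[\mathcal U]$ for a principal submatrix, and $^{\mathsf H}$ for the conjugate transpose. A *run* is a set of cyclically consecutive indices. Logarithms are natural. Unnumbered constants $c,C>0$ may change between occurrences and do not depend on $N$.

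### B. Compressive Sensing

We observe $\mathrm y=\mathrm{Ax}+\mathrm e$ with $\mathrm A\in\mathbb C^{M\times N}$ and noise $\mathrm e$. As in super-resolution [15], sparsity is measured locally.

**Definition 1.** *A set $\mathcal T\subseteq\mathbb Z_N$ is $(\rho,\ell)$-*thin *if every run of length $\ell$ contains at most $\rho\ell$ of its elements. The class $\mathcal X(\rho,\ell,N_0,\mu)$ consists of all $\mathrm x\in\mathbb C^N$ such that*

1. *$\operatorname{supp}(\mathrm x)$ is $(\rho,\ell)$-thin;*
2. *$x_0=\dots=x_{N_0-1}=0$;*
3. *$\mu\le|x_j|\le1$ for all $j\in\operatorname{supp}(\mathrm x)$.*

The second condition amounts to zero-padding a signal of length $N-N_0$ before it is filtered.

## II. Gabor Systems and Gabor Multipliers

### A. Gabor Systems

Time-frequency shifts act on $\mathbb C^N$ by $(\pi(k,l)\mathrm g)_j=e^{2\pi\mathrm ilj/N}g_{j-k}$, and likewise on $\mathbb C^M$. Fix $\delta\in(0,1)$ and $C_0\ge1$. Let $K$ and $P$ be common divisors of $M$ and $N$, and assume

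$$\delta N\le M\le N,\qquad C_0^{-1}\sqrt N\le K\le C_0\sqrt N,\qquad P\ge\sqrt N\log^3N. \tag{1}$$

We use $K$ time slots and $P$ frequency channels:

$$\lambda^{(1)}_{k,l}=(kN/K,\;lN/P),\qquad\lambda^{(2)}_{k,l}=(kM/K,\;lM/P),\qquad(k,l)\in\mathbb Z_K\times\mathbb Z_P.$$

The windows are periodized Gaussians with $v_1,v_2\in[C_0^{-1},C_0]$:

$$g^{(1)}_j=\sum_{r\in\mathbb Z}e^{-\pi(j+rN)^2/(v_1N)},\qquad g^{(2)}_i=\sum_{r\in\mathbb Z}e^{-\pi(i+rM)^2/(v_2M)}.$$

*Remark 1.* The lattices in [14, Table I] have $K=\sqrt N$ and $P=M$. Condition (1) also permits symbols of length $KP=O(N\log^3N)$.

### B. Gabor Multipliers

We pair the two lattices through their common index $(k,l)$ and set

$$\mathbf G\mathrm x=\sum_{k,l}\mathsf m_{k,l}\,\big\langle\mathrm x,\pi(\lambda^{(1)}_{k,l})\mathrm g^{(1)}\big\rangle\,\pi(\lambda^{(2)}_{k,l})\mathrm g^{(2)},\qquad\mathbf m\sim\mathcal{CN}(0,P^{-1}\mathrm I). \tag{2}$$

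The variables $\mathsf c_k(d)=\sum_l\mathsf m_{k,l}e^{2\pi\mathrm ild/P}$, $(k,d)\in\mathbb Z_K\times\mathbb Z_P$, are independent standard complex Gaussians.

One slot contains $n=N/K$ input samples. Given a *center* $k_0\in\mathbb Z_K$, the positions of column $j$ and row $i$ are

$$t_j=jK/N-k_0,\qquad u_i=iK/M-k_0,$$

both reduced modulo $K$ to $[-K/2,K/2)$. Unfolding the periodizations gives

$$\mathbf G_{ij}=\sum_{r,k\in\mathbb Z}e^{-\kappa_2(u_i-k)^2}\,e^{-\kappa_1(t_j+rK-k)^2}\,\mathsf c_{k+k_0}(i-j), \tag{3}$$

where $\kappa_1=\pi N/(v_1K^2)$ and $\kappa_2=\pi M/(v_2K^2)$. By (1), both lie between positive constants.

*Remark 2.* A symbol that is uniformly distributed on a ball, as in [14], is a random scalar multiple of a Gaussian symbol. Our noiseless recovery statements therefore apply to it as well.

## III. Main Results

**Theorem 1.** *Fix $0<\rho<\delta<1$ and $C_0\ge1$. There are $c,C>0$ such that the following holds for all sufficiently large $N$ and all parameters as in Subsection II-A. Put*

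$$\ell=\lceil c\sqrt N\rceil,\qquad N_0=\lceil C\sqrt N\log^4N\rceil,\qquad\mu=\exp(-\log^4N).$$

*With probability at least $1-1/N$, for every $\mathrm x\in\mathcal X(\rho,\ell,N_0,\mu)$ and every $\mathrm e$ with $\|\mathrm e\|_2\le\exp(-C\log^8N)$, the algorithm below finds $\operatorname{supp}(\mathrm x)$ from $\mathrm y=\mathbf G\mathrm x+\mathrm e$ and returns $\tilde{\mathrm x}$ with*

$$\|\tilde{\mathrm x}-\mathrm x\|_2\le\exp(C\log^4N)\,\|\mathrm e\|_2.$$

*The algorithm uses $O(N^3)$ arithmetic operations.*

**Corollary 1.** *Let $M/N$ converge to a number in $(0,1)$, let $K$, $P$, and the windows be as in Subsection II-A, and fix $\varepsilon>0$. Suppose $M\ge(1+\varepsilon)S$. Let the support of the signal be a uniformly random $S$-subset of $\{N_0,\dots,N-1\}$, with a suitable $N_0=O(\sqrt N\log^4N)$, and let its nonzero entries be independent $\mathcal{CN}(0,1)$ variables. Then it is recovered exactly from its noiseless measurements, in polynomial time, with probability tending to one.*

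The rate in Theorem 1 is optimal. Moreover, a lower bound on the amplitudes is necessary for any uniform guarantee beyond $M=2S$.

**Theorem 2.** *Let $M/N\to\delta\in(0,1)$, $\ell\to\infty$, and $\ell\le N_0=o(N)$. For large $N$, no matrix in $\mathbb C^{M\times N}$ is injective on*

1. *$\mathcal X(\rho,\ell,N_0,1/4)$, if $\rho>\delta$;*
2. *$\mathcal X(\rho,\ell,N_0,0)$, if $\rho>\delta/2$.*

Theorem 1 follows from a weighted estimate. For a small constant $\theta>0$, put

$$p_1=1+\theta/\kappa_1,\qquad p_2=1-\theta/\kappa_2,\qquad A_\nu=\theta/p_\nu\quad(\nu=1,2).$$

For a center $k_0$ and an integer $L$, define

$$\|\mathrm z\|_{(1)}^2=\sum_je^{-2A_1t_j^2}|z_j|^2,\qquad\|\mathrm y\|_{(2)}^2=\sum_{|u_i|\le3L}e^{-2A_2u_i^2}|y_i|^2.$$

**Proposition 1.** *In the setting of Theorem 1, there are $\theta,c,C_1>0$ with the following property. Let $\ell=\lceil c\sqrt N\rceil$, $H=C_1\log^4N$, and $\log^3N\le L\le\log^5N$. For large $N$, with probability at least $1-1/N$, the following statements hold for all centers.*

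*(a) If $\operatorname{supp}(\mathrm z)\subseteq\{j:|t_j|\le L+2\}$ is contained in the union of a $(\rho,\ell)$-thin set and a run of length $2\ell$, then*

$$\|\mathrm z\|_{(1)}\le e^H\|\mathbf G\mathrm z\|_{(2)}.$$

*(b) If $z_j=0$ whenever $|t_j|\le s$, then*

$$\|\mathbf G\mathrm z\|_{(2)}\le N^3e^{-A_1s^2}\|\mathrm z\|_\infty.$$

It is essential that $H$ does not depend on $L$. Proposition 1 in turn rests on a quantitative substitute for the full spark property, which holds for general frames.

**Proposition 2.** *Let $\mathrm a_q$ and $\mathrm b_q$, $0\le q<Q$, be vectors in two finite-dimensional spaces with*

$$\sum_q\mathrm a_q\mathrm a_q^{\mathsf H}=\mathrm I,\qquad\sum_q\mathrm b_q\mathrm b_q^{\mathsf H}\preceq\mathrm I,\qquad\|\mathrm b_q\|_2^2\ge\beta.$$

*Let $\varepsilon\in(0,1)$ satisfy $\varepsilon\beta\ge1/Q$, and let $Q$ exceed an absolute constant. Put $\boldsymbol\Gamma=\sum_q\gamma_q\mathrm b_q\mathrm a_q^{\mathsf H}$ with independent $\gamma_q\sim\mathcal{CN}(0,1)$. With probability at least $1-Q^{-4}$,*

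$$\|\boldsymbol\Gamma\mathrm x\|_2\ge\exp\!\Big(-\frac{C\log^2Q}{\varepsilon\beta}\Big)\|\mathrm x\|_2$$

*for every $\mathrm x$ whose support $\mathcal U$ satisfies*

$$\|(\mathrm a_q)_{\mathcal U}\|_2^2\le(1-\varepsilon)\beta\quad\text{for all }q. \tag{4}$$

*Here $C$ is an absolute constant.*

*Remark 3.* Suppose both Gabor systems of a multiplier are tight frames and the analysis window has constant modulus. Then $\beta=M/Q$, and (4) reads $\operatorname{card}(\mathcal U)\le(1-\varepsilon)M$. Thus Proposition 2 gives a stable version of the $\ell_0$ guarantee of [14] for such systems, with any orderings, when $M\ge2S/(1-\varepsilon)$.

The algorithm is a sliding-window decoder, as used for spatially coupled codes [16]. Let $L=\lceil C_2\log^4N\rceil$ with $C_2$ sufficiently large. Start with $j_0=N_0-1$ and no accepted indices.

1. Take the center $k_0=\lfloor j_0/n\rfloor-L$ and put $s=t_{j_0+2\ell}$. Let $\mathcal U$ consist of the accepted indices with $-s\le t_j\le t_{j_0}$, together with the run $j_0+1,\dots,j_0+2\ell$.
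2. Let $\hat{\mathrm z}$ minimize $\|\mathrm y-\mathbf G\mathrm z\|_{(2)}$ over vectors supported on $\mathcal U$.
3. Accept each $j\in\{j_0+1,\dots,j_0+\ell\}$ with $|\hat z_j|>\mu/2$. Increase $j_0$ by $\ell$, and return to Step 1 if $j_0<N-1$.
4. Output the ordinary least-squares solution supported on the accepted indices.

## IV. Proofs

### A. Proof of Proposition 2

We balance a net against small-ball probabilities, following the general strategy of [17]. Both will be controlled by the same function of the frame coefficients, through the determinant inequality below (cf. [18]).

**Lemma 1.** *Let $\lambda_q\ge0$. If $\sum_q\mathrm v_q\mathrm v_q^{\mathsf H}\preceq\mathrm I$, then*

$$\det\Big(\mathrm I+\sum_q\lambda_q\mathrm v_q\mathrm v_q^{\mathsf H}\Big)\ge\prod_q(1+\lambda_q)^{\|\mathrm v_q\|_2^2}.$$

*If $\sum_q\mathrm v_q\mathrm v_q^{\mathsf H}=\mathrm I$ and all $\lambda_q>0$, then*

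$$\det\Big(\sum_q\lambda_q\mathrm v_q\mathrm v_q^{\mathsf H}\Big)\ge\prod_q\lambda_q^{\|\mathrm v_q\|_2^2}.$$

*Proof.* For a unit eigenvector $\mathrm z$ of $\sum_q\lambda_q\mathrm v_q\mathrm v_q^{\mathsf H}$, the eigenvalue is $\sum_q\lambda_q|\langle\mathrm z,\mathrm v_q\rangle|^2$. The weights $|\langle\mathrm z,\mathrm v_q\rangle|^2$ sum to at most one in the first case and to one in the second. Apply Jensen's inequality to $\log(1+\cdot)$ or $\log$, respectively, and sum over an orthonormal eigenbasis. ∎

Note that $\beta\le1$ and that the $\mathrm a_q$ lie in a space of dimension at most $Q$. Let $\mathrm x$ be a unit vector whose support $\mathcal U$ satisfies (4). Put $f_q=|\langle\mathrm x,\mathrm a_q\rangle|$, so that $\sum_qf_q^2=1$.

*Step 1: Choice of scale.* Set

$$D=\frac{10\log Q}{\varepsilon\beta},\qquad\sigma_h=Q^{-1}e^{-2Dh},\qquad r_h=\operatorname{card}\{q:f_q>\sigma_h\}.$$

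Since $1\le r_0\le r_1\le\dots\le Q$, some $h$ with $1\le h\le h_*=\lceil\log_2Q\rceil$ satisfies $r_h\le2r_{h-1}$. Write $\sigma=\sigma_h$ and $r=r_h$.

Let $F_q$ be the smallest element of $\{\sigma,2\sigma,4\sigma,\dots\}$ with $F_q\ge f_q$. Exactly $r$ indices have $F_q>\sigma$, and these satisfy $f_q>F_q/2$. Moreover,

$$\Phi\triangleq\sum_q\log(F_q/\sigma)\ge2Dr_{h-1}\ge Dr. \tag{5}$$

*Step 2: Replacing the support by $r$ constraints.* Let

$$\mathrm E=\sum_q(\sigma/F_q)^2\,\mathrm a_q\mathrm a_q^{\mathsf H}.$$

Then $0\prec\mathrm E\preceq\mathrm I$, the rank of $\mathrm I-\mathrm E$ is at most $r$, and $\mathrm x^{\mathsf H}\mathrm E\mathrm x\le Q\sigma^2$. Lemma 1, applied to the vectors $(\mathrm a_q)_{\mathcal U}$, and (4) give

$$\det\mathrm E[\mathcal U]\ge e^{-2(1-\varepsilon)\beta\Phi}.$$

Write $\mathrm E^{-1}=\mathrm I+\mathrm Y$, where $\mathrm Y\succeq0$ has rank at most $r$. Expanding in principal minors,

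$$\det\mathrm E^{-1}[\mathcal U^c]=\sum_{\mathcal Z\subseteq\mathcal U^c,\ \operatorname{card}(\mathcal Z)\le r}\det\mathrm Y[\mathcal Z].$$

The sum has at most $(Q+1)^r$ terms, and $\det\mathrm Y[\mathcal Z]\le\det\mathrm E^{-1}[\mathcal Z]$. Jacobi's identity states that $\det\mathrm E[\mathcal Z^c]=\det\mathrm E\cdot\det\mathrm E^{-1}[\mathcal Z]$ for every index set $\mathcal Z$. Hence some $\mathcal Z\subseteq\mathcal U^c$ with at most $r$ elements satisfies

$$\det\mathrm E[\mathcal Z^c]\ge(Q+1)^{-r}e^{-2(1-\varepsilon)\beta\Phi}. \tag{6}$$

Call $(h,(F_q)_q,\mathcal Z)$ a *type* of $\mathrm x$. Since $\varepsilon\beta\ge1/Q$, each $F_q$ has at most $Q^2$ possible values. The number of types with a given $r$ is therefore at most

$$Q\cdot Q^r\cdot Q^{2r}\cdot(Q+1)^r\le Q^{6r}.$$

*Step 3: Nets.* All vectors of a fixed type vanish on $\mathcal Z$ and satisfy $\mathrm x^{\mathsf H}\mathrm E\mathrm x\le Q\sigma^2$. Let $\mathcal V$ be the span of the eigenvectors of $\mathrm E[\mathcal Z^c]$ with eigenvalue less than one. Its complex dimension is at most $r$.

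The component of $\mathrm x$ orthogonal to $\mathcal V$ has norm at most $\sigma\sqrt Q$. The component in $\mathcal V$ lies in an ellipsoid that contains the ball of radius $\sigma\sqrt Q$ and has $1/\det\mathrm E[\mathcal Z^c]$ times its volume. By volume comparison, $9^r/\det\mathrm E[\mathcal Z^c]$ balls of that radius cover the ellipsoid.

For each ball that contains the $\mathcal V$-component of a vector of this type, select one such vector. By (6), this gives a deterministic $4\sigma\sqrt Q$-net for the type with at most

$$Q^{2r}e^{2(1-\varepsilon)\beta\Phi} \tag{7}$$

elements, all of the same type.

*Step 4: Small-ball probability.* For a net point $\mathrm x'$, the vector $\boldsymbol\Gamma\mathrm x'$ is complex Gaussian with covariance $\Sigma=\sum_q|\langle\mathrm x',\mathrm a_q\rangle|^2\mathrm b_q\mathrm b_q^{\mathsf H}$. Put $R=Q^2\sigma$. Markov's inequality and Lemma 1 yield

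$$\begin{aligned}\mathbb P\big(\|\boldsymbol\Gamma\mathrm x'\|_2\le R\big)&\le e\,\mathbb E\,e^{-\|\boldsymbol\Gamma\mathrm x'\|_2^2/R^2}=\frac{e}{\det(\mathrm I+\Sigma/R^2)}\\&\le e\prod_{q:F_q>\sigma}\Big(\frac{F_q}{2Q^2\sigma}\Big)^{-2\beta}\le Q^{6r}e^{-2\beta\Phi}.\end{aligned}$$

By (5) and (7), the probability that this happens for some net point of some type is at most

$$\sum_{r\ge1}Q^{14r}e^{-2\varepsilon\beta Dr}=\sum_{r\ge1}Q^{-6r}.$$

Also, $\|\boldsymbol\Gamma\|\le\max_q|\gamma_q|\le\sqrt Q$ except with probability $Qe^{-Q}$. Outside these two events,

$$\|\boldsymbol\Gamma\mathrm x\|_2\ge Q^2\sigma-4Q\sigma\ge\sigma_{h_*}$$

for every unit vector satisfying (4). This is the claimed bound. ∎

### B. Proof of Proposition 1

We conjugate by weights, in the spirit of Combes–Thomas estimates [19]. For Gaussian windows and Gaussian weights, the result is again a multiplier with Gaussian windows.

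The event $\max_{k,d}|\mathsf c_k(d)|\le N$ fails with probability at most $N^2e^{-N^2}$. We use it in all deterministic bounds below. Fix a center, say $k_0=0$, and take $\theta$ small enough that $p_1\le2$ and $p_2\ge1/2$.

*Step 1: Conjugation.* Let $\varphi_\nu(t)=e^{-\kappa_\nu t^2/p_\nu}$. Completing squares gives

$$e^{A_1t^2-\kappa_1(t-k)^2}=e^{\theta k^2}\varphi_1(t-p_1k),\qquad e^{-A_2u^2-\kappa_2(u-k)^2}=e^{-\theta k^2}\varphi_2(u-p_2k).$$

The factors $e^{\pm\theta k^2}$ cancel, so (3) becomes

$$e^{-A_2u_i^2}\mathbf G_{ij}=\sum_{r\in\mathbb Z}e^{-A_1(t_j+rK)^2}\sum_{k\in\mathbb Z}\varphi_2(u_i-p_2k)\,\varphi_1(t_j+rK-p_1k)\,\mathsf c_k(i-j). \tag{8}$$

The modulus of (8) is at most $CNe^{-A_1t_j^2}$. Summing over columns and rows proves (b).

*Step 2: Truncation.* Let $\mathbf W$ have entries $e^{-A_2u_i^2}\mathbf G_{ij}e^{A_1t_j^2}$ for $|u_i|\le3L$ and $|t_j|\le L+2$. Statement (a) is a lower bound for $\mathbf W$ on vectors with the specified supports.

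Let $w=\lceil C_3\log^2N\rceil$, with $C_3$ chosen below. Let $\psi_\nu$ equal $\varphi_\nu$ on $[-w,w]$ and zero elsewhere. On the same index ranges, define

$$\mathbf W^\circ_{ij}=\sum_{|k|\le2L}\psi_2(u_i-p_2k)\,\psi_1(t_j-p_1k)\,\mathsf c_k(i-j).$$

For large $N$, the range $|k|\le2L$ includes every $k$ for which some $\psi_1(t_j-p_1k)$ is nonzero. The terms with $r\ne0$ in (8) contribute at most $CNe^{A_1(L+2)^2-A_1K^2/4}$ to an entry of $\mathbf W$. The discarded Gaussian tails contribute at most $CNe^{-cw^2}$. Hence

$$\|\mathbf W-\mathbf W^\circ\|\le CN^2e^{-cw^2}. \tag{9}$$

*Step 3: Frame representation.* Put

$$s_\nu(t)^2=\sum_{k\in\mathbb Z}\psi_\nu(t-p_\nu k)^2,\qquad\omega_\nu=\psi_\nu^2/s_\nu^2.$$

The functions $s_\nu$ are $p_\nu$-periodic and lie between positive constants. The translates $\omega_\nu(\cdot-p_\nu k)$ sum to one, so $\int\omega_\nu=p_\nu$.

The total variation of $\psi_\nu^2$ is at most two, and so is the variation of $s_\nu^2$ over one period. By Gaussian decay, $\omega_\nu$ has total variation at most a constant $V$, independent of $w$ and $\theta$.

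For each $k$, the differences $i-j$ occurring in $\mathbf W^\circ$ lie in an interval of $P'=4wn+1$ integers. For large $N$ we have $P'\le P$ and $4L+1\le K$. The variables $\mathsf c_k(d)$ on these intervals are thus independent. By the discrete Fourier transform, they can be written as

$$\mathsf c_k(d)=P'^{-1/2}\sum_{l=0}^{P'-1}\gamma_{k,l}\,e^{2\pi\mathrm ild/P'}$$

with independent $\gamma_{k,l}\sim\mathcal{CN}(0,1)$. Define

$$(\mathrm a_{k,l})_j=\sqrt{\frac{\omega_1(t_j-p_1k)}{P'}}\,e^{2\pi\mathrm ilj/P'},\qquad(\mathrm b_{k,l})_i=\sqrt{\frac{\omega_2(u_i-p_2k)}{P'}}\,e^{2\pi\mathrm ili/P'},$$

where $i$ and $j$ denote the integer representatives near the center. Then

$$\mathbf W^\circ=\sqrt{P'}\,\operatorname{diag}(s_2(u_i))\Big(\sum_{k,l}\gamma_{k,l}\mathrm b_{k,l}\mathrm a_{k,l}^{\mathsf H}\Big)\operatorname{diag}(s_1(t_j)). \tag{10}$$

Each vector is supported on an interval of fewer than $P'$ indices. Summing its outer product over $l$ therefore removes all off-diagonal entries. It follows that $\sum\mathrm a_{k,l}\mathrm a_{k,l}^{\mathsf H}=\mathrm I$ and $\sum\mathrm b_{k,l}\mathrm b_{k,l}^{\mathsf H}\preceq\mathrm I$.

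*Step 4: Verification of (4).* The range $|u_i|\le3L$ contains the support of every $\omega_2(\cdot-p_2k)$ with $|k|\le2L$. There are $M/K\ge\delta n$ rows per slot. Comparing a sum with its integral gives

$$P'\|\mathrm b_{k,l}\|_2^2\ge\delta np_2-V.$$

Now let $\mathcal U$ be contained in the union of a $(\rho,\ell)$-thin set and a run of length $2\ell$. Partition the integers into intervals of length $\ell$, and bound $\omega_1$ on each by its mean plus its variation. Since $\omega_1\le1$,

$$P'\|(\mathrm a_{k,l})_{\mathcal U}\|_2^2\le\rho(np_1+\ell V)+2\ell.$$

Fix $\rho<\rho_1<\rho_2<\delta$. Choose $\theta$ and the constant $c$ in $\ell$ so small that, for large $N$,

$$\rho(np_1+\ell V)+2\ell\le\rho_1n,\qquad\delta np_2-V\ge\rho_2n,\qquad2\ell\le n.$$

Proposition 2 now applies with $\beta=\rho_2n/P'$, $\varepsilon=1-\rho_1/\rho_2$, and $Q=(4L+1)P'$. Here $\beta\ge c/w$ and $\sqrt N\le Q\le N$. By (10), with probability at least $1-N^{-2}$,

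$$\|\mathbf W^\circ\mathrm z\|_2\ge\exp(-Cw\log^2N)\|\mathrm z\|_2$$

for all vectors with the specified supports. The constant $C$ depends on neither $L$ nor $C_3$.

For sufficiently large $C_3$, the error (9) is less than half of this lower bound. This proves (a) with $H=C_1\log^4N$. A union bound over the $K$ centers finishes the proof. ∎

### C. Proof of Theorem 1

Work on the event of Proposition 1, and take $N_0\ge(2L+4)n$. Assume inductively that all indices up to $j_0$ have been classified correctly. The zero-padding provides the base case.

In Step 1 of the algorithm, $L\le t_{j_0}<s\le L+2$. Let $\mathrm x^\circ$ agree with $\mathrm x$ where $|t_j|\le s$ and vanish elsewhere. By the induction hypothesis, $\mathrm x^\circ$ is supported on $\mathcal U$. Proposition 1(b) gives

$$\|\mathrm y-\mathbf G\mathrm x^\circ\|_{(2)}\le\|\mathrm e\|_2+N^3e^{-A_1s^2}.$$

Least squares is an orthogonal projection, so the same bound holds for $\|\mathbf G(\hat{\mathrm z}-\mathrm x^\circ)\|_{(2)}$. The set $\mathcal U$ is of the form required in Proposition 1(a).

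For $j_0<j\le j_0+\ell$, we have $s^2-t_j^2\ge2L\ell/n$. Therefore

$$|\hat z_j-x_j|\le e^{H+A_1(L+2)^2}\|\mathrm e\|_2+N^3e^{H-2A_1L\ell/n}. \tag{11}$$

The ratio $\ell/n$ is bounded below by a positive constant, and $H$ does not depend on $L$. We can thus choose $C_2$ so that the second term of (11) is less than $\mu/4$. The first term is less than $\mu/4$ when $\|\mathrm e\|_2\le\exp(-C\log^8N)$ with $C$ sufficiently large. The next $\ell$ indices are then classified correctly, and induction recovers the whole support.

For the last step, let $\mathrm z$ have thin support and $\|\mathrm z\|_\infty=1$. Choose a center within distance one of a largest entry. Apply Proposition 1(a) to the part of $\mathrm z$ with $|t_j|\le L$, and (b) to the remainder. This gives

$$e^{-A_1}\le e^H\big(\|\mathbf G\mathrm z\|_2+N^3e^{-A_1L^2}\big).$$

Since $L^2$ is of order $\log^8N$, we obtain

$$\|\mathbf G\mathrm z\|_2\ge\exp(-C\log^4N)\|\mathrm z\|_2$$

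for every vector with thin support. The error bound for Step 4 follows.

The algorithm solves $O(\sqrt N)$ least-squares problems with $O(\sqrt N\log^4N)$ rows and columns, followed by one of size at most $N\times N$. The total cost is $O(N^3)$. ∎

### D. Proofs of Corollary 1 and Theorem 2

*Proof of Corollary 1.* Let $\delta_0=\lim M/N$, and choose $\delta_0/(1+\varepsilon)<\rho<\delta<\delta_0$. By Hoeffding's inequality for sampling without replacement [20], the support is $(\rho,\ell)$-thin except with probability $Ne^{-c\sqrt N}$. With probability tending to one, all nonzero moduli lie in $[1/N,N]$. Apply Theorem 1 to the signal divided by $N$. ∎

*Proof of Theorem 2.* For $\rho'\in(\delta,1)$, let

$$\mathcal T=\{\lfloor r/\rho'\rfloor:r\in\mathbb N\}\cap[N_0,N-1].$$

For large $N$, this set has more than $M$ elements. Any $M\times N$ matrix therefore has a null vector $\mathrm z$ supported on $\mathcal T$ with $\|\mathrm z\|_\infty=1/4$. Every run of length $\ell$ contains at most $\rho'\ell+1$ elements of $\mathcal T$.

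For the first claim, take $\rho'<\rho$. Let $\mathrm x$ equal $1/2$ on $\mathcal T$ and zero elsewhere. Then $\mathrm x$ and $\mathrm x+\mathrm z$ belong to the class and have the same measurements.

For the second claim, take $\rho'<2\rho$, and split $\mathcal T$ according to the parity of $r$. Both parts are $(\rho,\ell)$-thin for large $N$. Hence $\mathrm z$ is the difference of two members of the class. ∎

## V. Discussion

At the ratios $M/N=1/8,\,1/4,\,1/2$ used in [14], the complex $\ell_1$ threshold for Gaussian matrices [3] is approximately $S/M=0.28,\,0.35,\,0.46$. Corollary 1 permits every fixed value below one, and Theorem 2 shows that this limit cannot be exceeded.

Local sparsity cannot be replaced by a bound on $S$ alone in Theorem 1. Suppose $M/N$ stays bounded away from one, and consider all columns in $J=\lceil\log^5N\rceil$ consecutive slots. For a small constant $\eta>0$, these columns outnumber the rows within distance $\eta J$ of them. Some unit vector supported on these columns is therefore annihilated by those rows. By (3), its image has norm at most $N^3e^{-cJ^2}$ with high probability, which violates the stability bound.

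Our result is asymptotic and makes no prediction at $N=1024$. It requires the measurements to be accurate to $O(\log^8N)$ bits, an exponent that we have not optimized. It does not cover the unimodular symbols that were also simulated in [14]. We do not know whether polynomially small noise can be tolerated, or whether the zero-padding can be omitted for random signals.
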